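# Finite-State Refutation in the Inductive Inference of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine learns refutably if, given any recursive function, it either identifies the function or signals failure. Jain, Kinber, Wiehagen and Zeugmann proved that three ways of signalling have increasing power: $\mathbf{RefEx}\subset\mathbf{WRefEx}\subset\mathbf{RelEx}$. We determine the power of *every* way of signalling that can be specified by finite automata on infinite words. The resulting types form an explicit hierarchy indexed by the ordinals up to $\omega^2$. Infinitely many lie strictly between $\mathbf{RefEx}$ and $\mathbf{WRefEx}$, none between $\mathbf{WRefEx}$ and $\mathbf{RelEx}$, and infinitely many between $\mathbf{RelEx}$ and $\mathbf{Ex}$. Each separation, including the two original ones, persists when the weaker learner is given any oracle that is not high, and this is optimal. We also determine which types are closed under union and which contain complete classes.

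For learning with anomalies we again obtain the full list of types. For $\mathbf{Ex}^*$ and $\mathbf{Bc}^a$ it runs through all ordinals below $\omega^\omega$. Inclusion between any two of these types is decidable.

## 1. Introduction

In inductive inference a machine reads the values of an unknown recursive function and conjectures programs for it. No machine converges to a correct program on all recursive functions. It is therefore natural to ask that a machine *refute* the inputs it cannot handle, so that its user does not rely on wrong conjectures. How much can be learned under this obligation depends on what counts as a refutation.

Jain, Kinber, Wiehagen and Zeugmann [13] studied three conventions for learning in the limit ($\mathbf{Ex}$), each using a special symbol $\perp$.

**RefEx**: a single $\perp$ refutes the input irrevocably.

**WRefEx**: the input is refuted by convergence to $\perp$.

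**RelEx**: the input is refuted by infinitely many occurrences of $\perp$. This is reliable learning [3, 21].

Their main theorem [13, Theorem 2] states that $\mathbf{RefEx}\subset\mathbf{WRefEx}\subset\mathbf{RelEx}$.

Each convention specifies a set of signal sequences announcing success and a set announcing failure. We call such a pair a *mode*. In all three cases both sets are recognized by finite automata. We extend the theorem from these three modes to all finite-state modes. In notation introduced below, the types that occur are exactly

$$\mathrm{Ref}_0\mathbf{Ex}\subset \mathrm{Ref}_1\mathbf{Ex}\subset\cdots\subset D_\omega\mathbf{Ex}\subset W^\pm_\omega\mathbf{Ex}\subset D_{\omega+1}\mathbf{Ex}\subset W^\pm_{\omega+1}\mathbf{Ex}\subset\cdots\subset D_{\omega^2}\mathbf{Ex}\subset\mathbf{Ex},$$

where each $W^\pm_\alpha\mathbf{Ex}$ stands for two incomparable types (Theorem 4). The types of [13] are $\mathrm{Ref}_1\mathbf{Ex}$, $D_\omega\mathbf{Ex}$ and $W^-_\omega\mathbf{Ex}$. The only type incomparable with reliable learning is confident learning.

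We also strengthen the separations themselves. Whenever one type is not contained in another, an oracle for the second learner repairs the inclusion if and only if the oracle is high (Theorem 5). High oracles already permit learning all recursive functions. In particular, the chain of [13] is strict relative to exactly the non-high oracles (Corollary 6).

The classification explains what is special about the three original types. Together with confident learning, they are the only nontrivial types closed under union (Theorem 7). Further, a nontrivial type has a complete class, in the sense of intrinsic complexity, exactly when it includes $\mathbf{RelEx}$ (Theorem 8).

We then allow anomalies. The hierarchy keeps its shape for $\mathbf{Ex}^a$ with finite $a$, but continues through $\omega^\omega$ for $\mathbf{Ex}^*$ and $\mathbf{Bc}^a$ (Theorem 9). All inclusions between combinations of a mode and a criterion are determined, and they are decidable (Corollary 11). We make no claim about modes that are not finite-state.

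Learning with refutation originates with Mukouchi and Arikawa [22]. For languages it was developed by Lange and Watson [19], Jain [12], and Merkle and Stephan [20]. The last paper places limit-refuting learning between refuting and reliable learning and compares these notions with confidence. Jantke [15] and Grieser [11] studied machines that assess their competence on the data presented. These works compare particular conventions. Games have been used to decide other inclusion problems of inductive inference by Kummer and Stephan [18].

Hierarchies for *classifying* functions and languages, including bounded mind changes and oracles, appear in [5, 9, 17]. The topological classification of $\omega$-regular sets is due to Wagner [29], and we use it as a tool. In those settings the set to be recognized is prescribed. A refuting learner, however, may accept any learnable superclass of its target class, and it has to behave properly only on recursive inputs. Indeed, some of Wagner's degrees collapse in our setting, and with a high oracle all the types coincide. The main work lies in proving that there are no further collapses. The level-by-level descent in Lemma 5 resembles Kadin's easy/hard argument [16], and its classes generalize the self-describing functions and the functions of finite support from [3].

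Section 2 introduces modes and their normal forms. Section 3 treats $\mathbf{Ex}$-learning, and Section 4 treats anomalies and behaviourally correct learning.

## 2. Notation and Preliminaries

For recursion theory we follow [25]. We write $\mathcal R$ for the class of recursive functions and $\mathcal R_{0,1}$ for its $\{0,1\}$-valued members. Zero is the constant 0 function, and *FINSUP* is the class of functions that are almost everywhere 0. The symbol $\subset$ denotes proper inclusion.

Let $\varphi$ be an acceptable numbering. By $\varphi_{i,t}$ we mean the part of $\varphi_i$ computed within $t$ steps on arguments below $t$. The set $\mathrm{Inf}=\{i\mid \mathrm{domain}(\varphi_i)\text{ is infinite}\}$ is $\Pi_2$-complete. An oracle $X$ is *high* if $\emptyset''\le_T X'$.

Functions are identified with their sequences of values. Thus $f[n]=f(0)\cdots f(n-1)$, SEG is the set of finite sequences, and juxtaposition is concatenation. An *error* of a partial function $\eta$ on $f$ is an argument where $\eta$ is undefined or differs from $f$. We write $\eta=^af$ if there are at most $a$ errors, and $\eta=^*f$ if there are finitely many.

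### 2.1. Function Identification

An *inductive inference machine* (IIM) is a total recursive map from SEG to $\mathbb N$.

**Definition 1** ([2, 6, 10]). Let $\mathbf M$ be an IIM, $f\in\mathcal R$ and $a\in\mathbb N\cup\{*\}$.

(a) $f\in\mathbf{Ex}^a(\mathbf M)$ iff $\mathbf M(f[n])$ converges to some $i$ with $\varphi_i=^af$.

(b) $f\in\mathbf{Bc}^a(\mathbf M)$ iff $\varphi_{\mathbf M(f[n])}=^af$ for almost all $n$.

(c) For either notion $\mathbf J$, the symbol $\mathbf J$ also denotes the collection of classes contained in some $\mathbf J(\mathbf M)$. Allowing $X$-recursive machines gives $\mathbf J[X]$. Hypotheses remain ordinary $\varphi$-programs.

By a *criterion* we mean a member of the chain, established in [6],

$$\mathbf{Ex}=\mathbf{Ex}^0\subset\mathbf{Ex}^1\subset\cdots\subset\mathbf{Ex}^*\subset\mathbf{Bc}^0\subset\mathbf{Bc}^1\subset\cdots .$$

The letters $\mathbf I,\mathbf J$ range over criteria. No criterion contains $\mathcal R$. We omit $\mathbf{Bc}^*$, which does. Adleman and Blum [1] proved that $\mathcal R\in\mathbf{Ex}[X]$ iff $X$ is high.

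**Definition 2** (cf. [24, 27]). An IIM is *confident* if it converges on every recursive function. $\mathbf{ConfEx}$ consists of the classes $\mathbf{Ex}$-identified by confident machines.

This property is also called weak confidence, since nonrecursive inputs are disregarded.

**Lemma 1.** *Suppose $\mathcal R\notin\mathbf J[X]$.*

(a) $\mathrm{Inf}\notin\Sigma_2^X$.

(b) *For every $\sigma\in\mathrm{SEG}$, $\{\sigma g\mid g\in\mathcal R\}\notin\mathbf J[X]$.*

(c) *If $h\in\mathcal R_{0,1}$ and $H$ is infinite and recursive, then $\{h'\in\mathcal R_{0,1}\mid h'=h\text{ outside }H\}\notin\mathbf J[X]$.*

*Proof.* If (a) failed, then $\mathrm{Inf}\in\Delta_2^X$, so $X$ would be high and $\mathcal R\in\mathbf{Ex}[X]\subseteq\mathbf J[X]$. A learner for the class in (b) would learn $\mathcal R$ by prefixing $\sigma$ to the input and removing it from the hypotheses.

For (c), let $z_0<z_1<\cdots$ enumerate $H$. Code $g\in\mathcal R$ by the function $h'$ that equals $h$ outside $H$ and has $h'(z_{\langle x,y\rangle})=1$ iff $g(x)=y$. Decode a program $i$ by returning, on input $x$, the first $y$ found with $\varphi_i(z_{\langle x,y\rangle})=1$. Decoding does not increase the number of errors. A learner for the class in (c) would thus yield one for $\mathcal R$. ∎

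### 2.2. Learning Refutably

A set of infinite words is *$\omega$-regular* if a Büchi automaton accepts it. These sets are closed under Boolean operations, and each nonempty one has a recursive member.

**Definition 3.** A *mode* is a pair $P=(Y_P,N_P)$ of disjoint subsets of $\Sigma_P^\omega$, where $\Sigma_P$ is a finite alphabet. It is *finite-state* if both sets are $\omega$-regular, *proper* if both are nonempty, and *total* if their union is $\Sigma_P^\omega$. Its *dual* is $P^d=(N_P,Y_P)$.

A *signal function* is a map $c:\mathrm{SEG}\to\Sigma_P^*$ that is monotone for the prefix order. We put $c(f)=\bigcup_n c(f[n])$. Thus finitely many signals, possibly none, are emitted at each step.

**Definition 4.** A class $\mathcal C\subseteq\mathcal R$ belongs to $P\mathbf J$ iff there are an IIM $\mathbf M$ and a recursive signal function $c$ such that, for every $f\in\mathcal R$,

(a) $c(f)\in Y_P$ ($f$ is *accepted*) or $c(f)\in N_P$ ($f$ is *refuted*);

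(b) if $f$ is accepted, then $f\in\mathbf J(\mathbf M)$;

(c) if $f\in\mathcal C$, then $f$ is accepted.

Allowing both $\mathbf M$ and $c$ to be $X$-recursive gives $P\mathbf J[X]$. A *refutation type over* $\mathbf J$ is a type $P\mathbf J$ with $P$ proper and finite-state.

Clearly $P\mathbf J\subseteq\mathbf J$. Also, $\mathbf I\subseteq\mathbf J$ implies $P\mathbf I\subseteq P\mathbf J$: keep $c$ and take a $\mathbf J$-learner for the accepted class.

With 1 standing for $\perp$, consider the following modes over $\{0,1\}$.

| mode | accepting sequences | refuting sequences |
|---|---|---|
| Ref | $0^\omega$ | $0^*1^\omega$ |
| WRef | $\{0,1\}^*0^\omega$ | $\{0,1\}^*1^\omega$ |
| Rel | $\{0,1\}^*0^\omega$ | all others |

The next observation restates the idea of the characterizations in [13, Theorems 8, 10, 11].

**Proposition 1.** *For these modes, Definition 4 gives the types $\mathbf{RefJ}$, $\mathbf{WRefJ}$ and $\mathbf{RelJ}$ of* [13], *also relative to any oracle.*

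*Proof.* A machine of [13] outputs $\perp$ in place of a hypothesis. Given one, signal 1 when it outputs $\perp$ and 0 otherwise.

Conversely, given $(\mathbf M,c)$, output $\perp$ on $f[n]$ if $c(f[n])$ ends in 1 or a new 1 was emitted at this step. Otherwise output $\mathbf M(f[n])$. This machine identifies the accepted functions, in the case of Ref without any $\perp$. It refutes all other recursive functions in the required manner. ∎

### 2.3. Normal Forms of Modes

**Definition 5** (cf. Wadge [28]). $P\le Q$ iff there is a monotone map $r:\Sigma_P^*\to\Sigma_Q^*$ whose extension to infinite words maps $Y_P$ into $Y_Q$ and $N_P$ into $N_Q$. We write $\equiv$ and $<$ for the associated equivalence and strict order.

On total modes this is continuous reducibility of the accepting sets. The next lemma is Wadge's game argument, adapted to pairs of sets.

**Lemma 2.** *Let $P,Q$ be finite-state modes.*

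(a) *Whether $P\le Q$ is decidable from automata for the modes. If $P\le Q$, then $P\mathbf J[X]\subseteq Q\mathbf J[X]$ for all $\mathbf J$ and $X$.*

(b) *If $P\not\le Q$, there is a total finite-state mode $T\le P^d$ over $\Sigma_Q\cup\{\#\}$ such that, for every $n$, the map $y\mapsto\#^ny$ reduces $Q$ to $T$. In particular, $Q\le P^d$.*

*Proof.* In each round, player I plays a letter of $\Sigma_P$ or a pause $\#$. Then player II plays a letter of $\Sigma_Q$ or $\#$. Let $x,y$ be the resulting words with pauses deleted. Player II wins iff $x\in Y_P$ implies $y\in Y_Q$, and $x\in N_P$ implies $y\in N_Q$.

The winning condition is $\omega$-regular. By the theorem of Büchi and Landweber [4], one player has a finite-state winning strategy, and one can decide which. A reduction gives a winning strategy for II, who plays its output letter by letter and pauses when necessary. Conversely, a finite-state winning strategy for II gives a *recursive* reduction. Composing signal functions with it proves (a).

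For (b), fix a finite-state winning strategy for I. Against any sequence $v$ of moves of II it produces a word $x(v)\in Y_P\cup N_P$. Put $Y_T=\{v\mid x(v)\in N_P\}$ and $N_T=\{v\mid x(v)\in Y_P\}$. Then $T$ is total and finite-state, and $T\le P^d$. Since I wins, $y\in Y_Q$ forces $\#^ny\in Y_T$, and $y\in N_Q$ forces $\#^ny\in N_T$. ∎

**Definition 6.**

(a) $F_k^+$ is the total mode over $\{0,\dots,k\}$ that accepts $x$ iff $k-\limsup x$ is even. $F_k^-$ is its dual.

(b) Let $F$ be one of these modes, let $m\in\{1,2\}$, and let $T_0,\dots,T_{m-1}$ be total modes whose alphabets contain 0. The total mode $F\to(T_0,\dots,T_{m-1})$ has the letters of its components and new *exit letters* $\varepsilon_j$, $j<m$. A word without exit letters is judged by $F$. If the first exit letter is $\varepsilon_j$, the rest of the word is judged by $T_j$. A component reads letters outside its own alphabet as 0.

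(c) In $T_0\oplus T_1$, the first letter selects which of the two modes judges the rest.

(d) For $1\le\alpha<\omega^\omega$ and $s\in\{+,-\}$, put
$$W^s_{\omega^k}=F^s_k,\qquad W^s_{\beta+\omega^k}=F^s_k\to(W^+_\beta,W^-_\beta),$$
where $\beta>0$ and all exponents in the Cantor normal form of $\beta$ are at least $k$.

(e) $D_\alpha$ has pairs of letters as its letters. It accepts a pair of words if $W_\alpha^+$ accepts the first and $W_\alpha^-$ accepts the second. It refutes the pair if both refute.

We call $\alpha$ the *level* of $W_\alpha^\pm$ and $D_\alpha$. Intuitively, $D_\alpha$ demands that the same verdict be announced in both modes $W_\alpha^\pm$. Note that $(W_\alpha^+)^d\equiv W_\alpha^-$.

The operation in (d) is Wadge's sum. We use Wagner's theorem in the following form; see [7, 23, 26] for presentations through set operations and canonical automata.

**Lemma 3** (Wagner [29]). *The modes $W_\alpha^+$ and $W_\alpha^-$ are incomparable, and $W_\alpha^s<W_\beta^t$ whenever $\alpha<\beta$. Every total finite-state mode is equivalent to $W_\alpha^+$, $W_\alpha^-$ or $W_\alpha^+\oplus W_\alpha^-$ for some $1\le\alpha<\omega^\omega$.*

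A mode reduces to $D_\alpha$ iff it reduces to both $W_\alpha^+$ and $W_\alpha^-$. Hence

$$D_\alpha<W_\alpha^\pm<D_\beta\qquad(\alpha<\beta).\tag{1}$$

Modes such as WRef are not total, so we need a small extension of Lemma 3.

**Lemma 4.** *Every finite-state mode $Q$ is equivalent to some $W_\alpha^+$, $W_\alpha^-$ or $D_\alpha$, which can be found effectively.*

*Proof.* The identity reduces $Q$ to the total mode with accepting set $Y_Q$. Hence there is a least $\alpha$ such that $Q\le W_\alpha^s$ for some $s$. If $W_\alpha^s\le Q$, we are done. Otherwise Lemma 2(b) gives $Q\le W_\alpha^{-s}$, so $Q\le D_\alpha$.

Suppose $D_\alpha\not\le Q$, and take $T\le D_\alpha^d$ from Lemma 2(b). Then $T$ reduces to both $W_\alpha^\pm$. By Lemma 3 there is a reduction $r$ of $T$ to $W_\beta^+\oplus W_\beta^-$ for some $\beta<\alpha$. As $T$ is total, $r(\#^n)$ is nonempty for some $n$. Its first letter selects a component $W_\beta^t$. Deleting this letter from $r(\#^ny)$ reduces $Q$ to $W_\beta^t$, contrary to the choice of $\alpha$. Thus $Q\equiv D_\alpha$.

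The equivalent mode can be found by exhaustive search, using Lemma 2(a). ∎

## 3. Ex-Learning with Finite-State Refutation

We first identify inequivalent modes that yield the same type. We then separate the remaining types and derive the hierarchy and its properties. Auxiliary results are stated in the generality needed in Section 4.

### 3.1. Coinciding Types

Put $\mathrm{Ref}_0=F_0^-$ and $\mathrm{Ref}_{n+1}=F_0^s\to(\mathrm{Ref}_n)$, where $s=+$ iff $n$ is even. A signal sequence for $\mathrm{Ref}_n$ starts in *phase* $n$ and may descend through the phases $n-1,\dots,0$. It is accepting iff its final phase is odd. Intuitively, the verdict may be changed $n$ times, and the last permitted verdict is a refutation.

The mode $\mathrm{Ref}_n$ and its dual are equivalent to the two modes $W_{n+1}^\pm$. This follows by induction, because the exit from $W_{n+1}^s$ to $W_n^s$ is superfluous. Instead of taking it, one can wait until $W_n^s$ itself exits to some $W_{n-1}^t$, if it ever does, and then use $W_{n-1}^t\le W_n^{-s}$. Accordingly, $\mathrm{Ref}_n$ has level $n+1$. Let

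$$\mathcal L=\{\mathrm{Ref}_n\mid n\in\mathbb N\}\cup\{D_\alpha,W_\alpha^+,W_\alpha^-\mid\omega\le\alpha<\omega^\omega\},\qquad \mathcal L_0=\{P\in\mathcal L\mid P\le F_2^-\}.$$

Thus $\mathcal L_0$ consists of the members of $\mathcal L$ of level below $\omega^2$, together with $D_{\omega^2}$ and $F_2^-=W^-_{\omega^2}$.

**Proposition 2.** *For every proper finite-state mode $Q$ one can find $Q'\in\mathcal L$ such that $Q\mathbf J[X]=Q'\mathbf J[X]$ whenever $\mathcal R\notin\mathbf J[X]$.*

*Proof.* No proper mode has level 1. By Lemma 4 it remains to treat $\mathrm{Ref}_n^d$ and $D_{n+1}$ for $n\ge1$.

In $\mathrm{Ref}_n^d$, phase 0 is accepting and cannot be left. If a learner entered it on a segment $\sigma$, it would identify every recursive extension of $\sigma$, contrary to Lemma 1(b). So only the phases $n,\dots,1$ are used. Lowering their numbers by one gives a learner in mode $\mathrm{Ref}_{n-1}$. Since $\mathrm{Ref}_{n-1}\le D_{n+1}\le\mathrm{Ref}_n^d$, all three modes give the same type. ∎

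Next, the hierarchy ends at level $\omega^2$ if the number of anomalies in the final program is bounded.

**Proposition 3.** *For $a\in\mathbb N$, we have $F_2^-\mathbf{Ex}^a=\mathbf{Ex}^a$ and $F_2^+\mathbf{Ex}^a=D_{\omega^2}\mathbf{Ex}^a$.*

*Proof.* Given $\mathbf M$ and $f$, let $\lambda(n)$ be the largest $m\le n$ such that $\varphi_{\mathbf M(f[n]),n}$ has at most $a$ errors on $f$ below $m$. Define a signal function $c_{\mathbf M}$ as follows. At step $n$ it emits 0. It also emits 1 if $\lambda(n)$ exceeds all earlier values, and 2 if $\mathbf M$ changes its mind.

If $\mathbf M$ converges to $i$, then $\lambda$ is unbounded iff $\varphi_i=^af$. Hence $\limsup c_{\mathbf M}(f)=1$ iff $f\in\mathbf{Ex}^a(\mathbf M)$. This proves the first equality.

Now let $(\mathbf M,c)$ show that $\mathcal C\in F_2^+\mathbf{Ex}^a$, and let $f\in\mathcal R$. If $c(f)$ contains infinitely many 2's, then $f$ is accepted, so $c_{\mathbf M}(f)$ contains only finitely many. At each step, *trust* whichever of $c,c_{\mathbf M}$ has emitted fewer 2's, preferring $c$ in a tie. This choice stabilizes on a function that emits finitely many 2's.

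Form two signal functions $c^+,c^-$ by copying the new letters, other than 2, of the currently trusted function. In $c^+$, increase the letters taken from $c_{\mathbf M}$ by one. In $c^-$, increase those taken from $c$ by one. Then $F_2^+$ on $c^+(f)$ and $F_2^-$ on $c^-(f)$ both return the verdict of the finally trusted function.

Each of $c,c_{\mathbf M}$ accepts all of $\mathcal C$ and accepts only members of $\mathbf{Ex}^a(\mathbf M)$. Pairing $c^+$ with $c^-$ therefore shows that $\mathcal C\in D_{\omega^2}\mathbf{Ex}^a$. The reverse inclusion follows from (1). ∎

We can now locate the previously studied types.

**Proposition 4.** *We have $\mathrm{Ref}_1\equiv\mathrm{Ref}$, $D_\omega\equiv\mathrm{WRef}$ and $W_\omega^-=\mathrm{Rel}$. Moreover, $W_\omega^+\mathbf{Ex}=\mathbf{ConfEx}$.*

*Proof.* The first and third statements are immediate. WRef reduces to $F_1^-$ by the identity and to $F_1^+$ by exchanging letters, so $\mathrm{WRef}\le D_\omega$. For the converse, given a pair of words, emit 0 for every 1 in the first word and 1 for every 1 in the second.

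If $\mathbf M$ is confident, deleting the 2's from $c_{\mathbf M}$ (with $a=0$) gives a suitable signal function for $F_1^+=W_\omega^+$. Conversely, let $(\mathbf M,c)$ work in mode $F_1^+$. Adopt the current hypothesis of $\mathbf M$ only at steps where $c$ emits a 1. On accepted functions the resulting machine converges correctly. On refuted functions it is updated only finitely often. ∎

### 3.2. Separating Classes

**Definition 7.** A class $\mathcal C$ is an $\mathbf I$-*witness* for a total mode $T$ iff $\mathcal C\in T\mathbf I$, and $\mathcal C\notin T^d\mathbf J[X]$ whenever $\mathcal R\notin\mathbf J[X]$.

For example, $\emptyset$ is an $\mathbf{Ex}$-witness for $F_0^-$. The following lemma is the main step.

**Lemma 5.** *For $k\ge1$, both modes $F_k^\pm$ have $\mathbf{Ex}^*$-witnesses. The modes $F_1^+$, $F_1^-$ and $F_2^-$ have $\mathbf{Ex}$-witnesses.*

*Proof.* Fix $F=F_k^s$. Call a letter $q\le k$ *positive* if $F$ accepts $q^\omega$, and *negative* otherwise. Let
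$$H(i)=\{t\mid\varphi_{i,t+1}\ne\varphi_{i,t}\}.$$
These sets are uniformly recursive, and $H(i)$ is infinite iff $i\in\mathrm{Inf}$.

For $\ell\le k$, an *$\ell$-instance* is a pair $(e,h)$ with $e=(e_1,\dots,e_\ell)\in\mathbb N^\ell$ and $h\in\mathcal R_{0,1}$. We identify it with the function whose first value codes $e$ and whose remaining values are those of $h$. It determines the following objects for $q\le\ell$.

- If $q$ is positive, let $\eta_q=\varphi_{e_q}$ for $q\geq1$, and $\eta_q=\mathrm{Zero}$ for $q=0$. Call $q$ *active* if $\eta_q$ is total.
- If $q$ is negative, let $H_q=H(e_q)$ for $q\geq1$, and $H_q=\mathbb N$ for $q=0$. Call $q$ *active* if $H_q$ is infinite.
- Let $B_q$ be the union of the $H_r$ over all negative $r$ with $q<r\le\ell$.

The letter 0 is always active. The instance is *legal* if, for every positive $q\le\ell$, we have $\eta_q(x)=h(x)$ for all $x\in\mathrm{domain}(\eta_q)\setminus B_q$. It is *good* if it is legal and its largest active letter is positive. Intuitively, positive letters offer descriptions of $h$, and negative letters list exceptions to the descriptions below them.

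Let $\mathcal C$ be the class of good $k$-instances.

**Claim 1.** *$\mathcal C\in F\mathbf{Ex}^*$. If $F\in\{F_1^+,F_1^-,F_2^-\}$, then $\mathcal C\in F\mathbf{Ex}$.*

*Proof.* If the input is not a legal instance, this is detected after finitely many steps. From then on, emit a fixed negative letter forever. Until then, emit 0 at every step. In addition, emit a negative $q\ge1$ at each new element of $H_q$. Emit a positive $q\ge1$ whenever $\eta_q$ is seen to be defined on a longer initial segment. On a legal instance, the letters emitted infinitely often are the active ones. So exactly the members of $\mathcal C$ are accepted.

After reading $e$, the learner conjectures the following program for $h$, prefixed with the first input value. On input $x$, search for a positive $q$ with $x\notin B_q$ and $\eta_q(x)$ defined, and return that value. On a legal instance, every returned value is correct. On a good instance with largest active letter $q$, the program halts outside the finite set $B_q$. This is $\mathbf{Ex}^*$-identification.

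In the three special cases there is just one positive letter $q$. The learner then uses $\eta_q$, patched with the values of $h$ seen so far on $B_q$. On good instances this converges to a correct program. □

Now fix $\mathbf J$ and $X$ with $\mathcal R\notin\mathbf J[X]$. An *$\ell$-solver* is an $X$-recursive pair $(\mathbf M,c)$, with signals in $\{0,\dots,\ell\}$, such that on every legal $\ell$-instance $u=(e,h)$:

(S1) $c(u)$ is infinite;

(S2) if $\limsup c(u)$ is negative, the hypotheses of $\mathbf M$ on $u$ identify $h$ in the sense of $\mathbf J$;

(S3) if $u$ is good, then $\limsup c(u)$ is negative.

If $\mathcal C\in F^d\mathbf J[X]$, then there is a $k$-solver. But there is no 0-solver. If 0 is positive, the good instance with $h=\mathrm{Zero}$ violates (S3). If 0 is negative, all 0-instances are legal, and (S1) and (S2) contradict Lemma 1(c). It thus suffices to turn an $\ell$-solver $(\mathbf M,c)$, where $\ell\ge1$, into an $(\ell-1)$-solver.

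For a finite set $A$, let $h^A$ be $h$ with its values on $A$ flipped. Given an $(\ell-1)$-instance $(e,h)$, call a pair $(i,A)$ *quiet* if the $\ell$-instance $((e,i),h^A)$ is legal, its letter $\ell$ is not active, and $c$ emits $\ell$ only finitely often on it.

**Claim 2.** *Every legal $(\ell-1)$-instance has a quiet pair.*

*Proof.* Suppose the legal instance $(e,h)$ has none.

*Case 1: $\ell$ is positive.* Since $h$ is recursive, there is a recursive $p$ such that $\varphi_{p(j)}(x)=h(x)$ if $\mathrm{domain}(\varphi_j)$ has more than $x$ elements, and $\varphi_{p(j)}(x)$ is undefined otherwise. Every instance $u_j=((e,p(j)),h)$ is legal.

If $j\in\mathrm{Inf}$, then $u_j$ is good. By (S3), the largest letter $\ell$ occurs only finitely often in $c(u_j)$. If $j\notin\mathrm{Inf}$, then $\ell$ is not active. Since $(p(j),\emptyset)$ is not quiet, $\ell$ occurs infinitely often. Hence $\mathrm{Inf}\in\Sigma_2^X$, contrary to Lemma 1(a).

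*Case 2: $\ell$ is negative.* Let $K_i$ be the set of all binary sequences, recursive or not, that agree with $h$ outside $H(i)$. For recursive $h'\in K_i$ the instance $((e,i),h')$ is legal, because $H(i)\subseteq B_q$ for all positive $q\le\ell$. Put
$$Z=\{i\mid \text{for all }h'\in K_i,\ c\text{ emits }\ell\text{ infinitely often on }((e,i),h')\}.$$
By König's lemma, $i\in Z$ iff for every $m$ there is an $n$ such that each length-$n$ prefix of a member of $K_i$ causes at least $m$ emissions of $\ell$. Thus $Z\in\Pi_2^X$.

If $i\notin\mathrm{Inf}$, then $\ell$ is not active and every member of $K_i$ has the form $h^A$. No pair is quiet, so $i\in Z$. By Lemma 1(a), $Z$ cannot equal the complement of Inf. Hence there is an $i\in Z\cap\mathrm{Inf}$. By (S2), the machine $\mathbf M$ with fixed parameters $(e,i)$ identifies every recursive member of $K_i$. This contradicts Lemma 1(c). □

**Claim 3.** *There is an $(\ell-1)$-solver.*

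*Proof.* On input $(e,h)$, *discard* a triple $(i,A,b)$ as soon as one of the following is observed for $((e,i),h^A)$:

- the instance is illegal;
- $c$ has emitted $\ell$ more than $b$ times;
- $\ell$ is positive and $\varphi_i$ is defined on all of $0,\dots,b$;
- $\ell$ is negative and $H(i)$ has more than $b$ elements.

These events are enumerable from $X$ and the input. A pair $(i,A)$ is quiet iff some triple $(i,A,b)$ is never discarded.

Fix an enumeration of all triples. At step $n\geq1$, select the first of the first $n$ triples that has not been discarded within $n$ steps, or the $n$th triple if there is none. Let $u$ be the corresponding $\ell$-instance. Output $\mathbf M(u[n])$, modified to flip its values on $A$. Emit the letters by which $c(u[n])$ extends $c(u[n-1])$, omitting $\ell$.

On a legal input the selection stabilizes at a quiet pair, by Claim 2. The final instance $u$ is legal and has the same active letters as $(e,h)$. The emitted sequence has a tail in common with $c(u)$. This gives (S1) and (S3). Flipping on the final set $A$ preserves convergence and does not increase the number of errors, which gives (S2). □

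Hence no $k$-solver exists, and $\mathcal C$ is a witness. ∎

Witnesses can be combined along the sum operation.

**Lemma 6.** *Let $T=F\to(T_0,\dots,T_{m-1})$, where each $T_j$ is finite-state and has an $\mathbf I$-witness $\mathcal C_j$. If $F=F_0^+$, or if $F$ has an $\mathbf I$-witness, then $T$ has an $\mathbf I$-witness.*

*Proof.* Write $\hat g$ and $\hat\sigma$ for the result of adding 2 to all values. This frees 0 and 1 for use as markers. If $F=F_0^+$, put $\mathcal B=\{\mathrm{Zero}\}$ and $U=0^*$. Otherwise let $\mathcal B$ be an $\mathbf I$-witness for $F$ and put $U=\mathrm{SEG}$. Define
$$\mathcal C=\{\hat g\mid g\in\mathcal B\}\cup\{\hat\sigma\,j\,g\mid\sigma\in U,\ j<m,\ g\in\mathcal C_j\}.$$

We first show $\mathcal C\in T\mathbf I$. While the data have the form $\hat\sigma$ with $\sigma\in U$, run the learner and signal function for $\mathcal B$ on $\sigma$, adding 2 to the conjectured functions. For $F=F_0^+$, just emit 0's and conjecture the constant 2 function. If such data are followed by a marker $j<m$, emit $\varepsilon_j$. Then run the pair for $\mathcal C_j$ on the remaining data, prefixing its conjectured functions with $\hat\sigma j$.

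If the data leave this pattern before an exit is taken, emit $\varepsilon_0$ followed by a recursive word in $N_{T_0}$. Such a word exists, since otherwise $\mathcal C_0\in T_0\mathbf I$ would imply $\mathcal R\in\mathbf I$. The resulting pair satisfies Definition 4.

Now suppose $\mathcal R\notin\mathbf J[X]$, and let $(\mathbf M,c)$ show that $\mathcal C\in T^d\mathbf J[X]$. Note that $T^d=F^d\to(T_0^d,\dots,T_{m-1}^d)$.

*Case 1: $c(\hat\sigma)$ contains an exit letter for some $\sigma\in U$.* Let $\varepsilon_j$ be the first. On input $g$, simulate $(\mathbf M,c)$ on $\hat\sigma jg$. Keep the signals after this exit letter, and remove the prefix $\hat\sigma j$ from the conjectured functions. This shows that $\mathcal C_j\in T_j^d\mathbf J[X]$, a contradiction.

*Case 2: there is no such $\sigma$.* If $F=F_0^+$, then the constant 2 function is refuted, although it lies in $\mathcal C$. Otherwise, simulation on $\hat g$ shows that $\mathcal B\in F^d\mathbf J[X]$, again a contradiction. ∎

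**Proposition 5.** *Let $P,Q\in\mathcal L$ and $P\not\le Q$. There is a class $\mathcal C\in P\mathbf{Ex}^*$ such that $\mathcal C\notin Q\mathbf J[X]$ whenever $\mathcal R\notin\mathbf J[X]$. If $P\in\mathcal L_0$, one can take $\mathcal C\in P\mathbf{Ex}$.*

*Proof.* Start from Lemma 5 and the witness $\emptyset$ for $F_0^-$, and apply Lemma 6 inductively. This gives an $\mathbf{Ex}^*$-witness for every total mode in $\mathcal L$. Those in $\mathcal L_0$ have $\mathbf{Ex}$-witnesses, since each is either $F_2^-$ or built from $F_0^\pm$ and $F_1^\pm$.

By Lemma 2(a), it now suffices to find a total $T\in\mathcal L$ with $T\le P$ and $Q\le T^d$. If $P$ is total, take $T=P$ and use Lemma 2(b). If $P=D_\alpha$, then $Q$ has level $\beta<\alpha$ by (1). For $Q=\mathrm{Ref}_n$, take $T=\mathrm{Ref}_{n+1}$. Otherwise choose $s$ with $Q\le W_\beta^s$, and take $T=W_\beta^{-s}$. ∎

### 3.3. The Hierarchy and Its Properties

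We can now prove the main result.

**Theorem 4.** *The refutation types over $\mathbf{Ex}$ are exactly*

- $\mathrm{Ref}_n\mathbf{Ex}$ *for* $n\in\mathbb N$;
- $D_\alpha\mathbf{Ex}$, $W_\alpha^+\mathbf{Ex}$ *and* $W_\alpha^-\mathbf{Ex}$ *for* $\omega\le\alpha<\omega^2$;
- $D_{\omega^2}\mathbf{Ex}$ *and* $\mathbf{Ex}$.

*They satisfy*
$$\{\emptyset\}=\mathrm{Ref}_0\mathbf{Ex}\subset\mathbf{RefEx}=\mathrm{Ref}_1\mathbf{Ex}\subset\mathrm{Ref}_2\mathbf{Ex}\subset\cdots\subset D_\omega\mathbf{Ex}=\mathbf{WRefEx}$$
*and, for $\omega\le\alpha<\beta\le\omega^2$,*
$$D_\alpha\mathbf{Ex}\subset W_\alpha^\pm\mathbf{Ex}\subset D_\beta\mathbf{Ex}\subset\mathbf{Ex}.$$
*For these $\alpha$, the types $W_\alpha^+\mathbf{Ex}$ and $W_\alpha^-\mathbf{Ex}$ are incomparable. For $\alpha=\omega$ they are $\mathbf{ConfEx}$ and $\mathbf{RelEx}$.*

*Proof.* By Proposition 2, every refutation type is $Q\mathbf{Ex}$ for some $Q\in\mathcal L$. A mode in $\mathcal L\setminus\mathcal L_0$ is either $F_2^+$ or lies above $F_2^-$. By Proposition 3 its type is $D_{\omega^2}\mathbf{Ex}$ or $\mathbf{Ex}=F_2^-\mathbf{Ex}$. So the list is exhaustive.

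Every listed type occurs. Indeed, all modes in $\mathcal L$ except $\mathrm{Ref}_0$ are proper, and the proper mode $\mathrm{Ref}_1^d$ yields $\mathrm{Ref}_0\mathbf{Ex}$.

For $P,Q\in\mathcal L_0$, Lemma 2(a) and Proposition 5 show that $P\mathbf{Ex}\subseteq Q\mathbf{Ex}$ iff $P\le Q$. The remaining assertions follow from Lemma 3, (1) and Proposition 4. ∎

The witnesses constructed for $\mathrm{Ref}_n$ and $F_1^-$ consist of eventually constant functions. Hence the whole chain up to $\mathbf{RelEx}$ is already strict on subclasses of recursively enumerable classes. This extends [13, Corollary 3].

No gap in the hierarchy can be closed by an oracle or a more liberal criterion, unless the learner becomes able to learn everything.

**Theorem 5.** *Let $P,Q$ be proper finite-state modes with $P\mathbf{Ex}\not\subseteq Q\mathbf{Ex}$. For every criterion $\mathbf J$ and oracle $X$,*
$$P\mathbf{Ex}\subseteq Q\mathbf J[X]\iff\mathcal R\in\mathbf J[X].$$
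*In particular, $P\mathbf{Ex}\subseteq Q\mathbf{Ex}[X]$ iff $X$ is high.*

*Proof.* If $\mathcal R\in\mathbf J[X]$, use a learner for $\mathcal R$ and emit a fixed recursive word in $Y_Q$.

Otherwise choose $P'\in\mathcal L_0$ with $P'\mathbf{Ex}=P\mathbf{Ex}$, and choose $Q'\in\mathcal L$ by Proposition 2. Then $P'\not\le Q'$ by Lemma 2(a). Proposition 5 gives a class in $P\mathbf{Ex}$ outside $Q'\mathbf J[X]=Q\mathbf J[X]$. The last assertion follows from [1]. ∎

Taking $X=\emptyset$ and $\mathbf J=\mathbf{Bc}^a$ recovers [13, Corollary 31 and Theorem 32]. For the original chain we obtain the following exact statement.

**Corollary 6.** *If $X$ is not high, then $\mathbf{WRefEx}\not\subseteq\mathbf{RefEx}[X]$ and $\mathbf{RelEx}\not\subseteq\mathbf{WRefEx}[X]$, and hence*
$$\mathbf{RefEx}[X]\subset\mathbf{WRefEx}[X]\subset\mathbf{RelEx}[X].$$
*If $X$ is high, these three types coincide.*

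We turn to closure under union, which the three original types enjoy by [21] and [13, Proposition 5].

**Theorem 7.** *The refutation types over $\mathbf{Ex}$ that are closed under union are exactly $\{\emptyset\}$, $\mathbf{RefEx}$, $\mathbf{WRefEx}$, $\mathbf{RelEx}$ and $\mathbf{ConfEx}$.*

*Proof.* For $\mathbf{ConfEx}$ we use the standard amalgamation technique [6]. Given two confident machines, retain those of their current hypotheses that have not been seen to return a wrong value. Conjecture the program that runs the retained programs in parallel and returns the first value obtained. On every recursive function the retained set stabilizes. If either machine converges correctly, the final amalgamated program is correct.

Let $n\ge2$, and let $(\mathbf M,c)$ show that $\mathcal C\in\mathrm{Ref}_{n+1}\mathbf{Ex}$. For odd $p\le n+1$, the recursive functions on which $c$ ends in phase $p$ form a class in $\mathrm{Ref}_2\mathbf{Ex}$. To see this, use phase 2, 1 or 0 according as the phase of $c$ is greater than, equal to or less than $p$. So $\mathcal C$ is a finite union of classes in $\mathrm{Ref}_n\mathbf{Ex}$. By Theorem 4, $\mathrm{Ref}_n\mathbf{Ex}$ is not closed under union.

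Every remaining type includes both $\mathbf{RelEx}$ and $\mathbf{ConfEx}$. It therefore contains *FINSUP* and $\{f\in\mathcal R\mid\varphi_{f(0)}=f\}$. By the non-union theorem [2, 3, 14], their union is not in $\mathbf{Ex}$. ∎

Thus the three types of [13] are precisely the nontrivial refutation types that are closed under union and contained in $\mathbf{RelEx}$.

### 3.4. Intrinsic Complexity

**Definition 8** (Freivalds, Kinber and Smith [8]). $\mathcal S\le_{\mathbf{Ex}}\mathcal C$ iff there are recursive operators $\Theta,\Xi$ such that, for every $f\in\mathcal S$, we have $\Theta(f)\in\mathcal C$, and $\Xi$ maps each sequence converging to a program for $\Theta(f)$ to a sequence converging to a program for $f$. A class is *complete* in a type if it belongs to the type and every class of the type reduces to it.

The relation $\le_{\mathbf{Ex}}$ is transitive. We use two known facts. The class *FINSUP*, which lies in $\mathbf{RelEx}$, is complete in $\mathbf{Ex}$ [8]. For every $\mathcal G\in\mathbf{WRefEx}$ there is an $\mathcal S\in\mathbf{RefEx}$ with $\mathcal S\not\le_{\mathbf{Ex}}\mathcal G$ [13, Theorem 4].

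**Theorem 8.** *A refutation type over $\mathbf{Ex}$ other than $\{\emptyset\}$ has a complete class iff it includes $\mathbf{RelEx}$.*

*Proof.* If the type includes $\mathbf{RelEx}$, then *FINSUP* is complete in it. Otherwise, by Theorem 4, it lies between $\mathbf{RefEx}$ and $\mathbf{ConfEx}$. By the second fact, it suffices to reduce each $\mathcal C\in\mathbf{ConfEx}$ to some $\mathcal G\in\mathbf{RefEx}$.

Let $\mathbf M$ be a confident learner for $\mathcal C$. Call a segment a *change point* if it is empty or $\mathbf M$ changes its mind on reading its last value. Let $\mathcal G$ consist of the recursive sequences of codes of change points $\tau_0\subseteq\tau_1\subseteq\cdots$. Each such sequence is eventually constant, since otherwise $\mathbf M$ would diverge on the recursive function $\bigcup_n\tau_n$. A recursive function outside $\mathcal G$ is recognized as such after finitely many values. Hence $\mathcal G\in\mathbf{RefEx}$.

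Let $\Theta(f)(n)$ code the longest change point contained in $f[n]$. Given programs $p_0,p_1,\dots$, let the $n$th output of $\Xi$ be $\mathbf M(\tau)$, where $\tau$ is coded by the value of $\varphi_{p_n,n}$ at the largest point of its domain. Take $\tau$ empty if there is no such point. If $f\in\mathcal C$ and the $p_n$ converge to a program for $\Theta(f)$, these outputs converge to the final hypothesis of $\mathbf M$ on $f$. Thus $\mathcal C\le_{\mathbf{Ex}}\mathcal G$. ∎

## 4. $\mathbf{Ex}^a$-Learning and $\mathbf{Bc}^a$-Learning with Finite-State Refutation

We finally consider all criteria. The length of the hierarchy depends on whether Proposition 3 is available.

**Theorem 9.** *Put $\mathcal L_{\mathbf I}=\mathcal L_0$ if $\mathbf I=\mathbf{Ex}^a$ with $a\in\mathbb N$, and $\mathcal L_{\mathbf I}=\mathcal L$ for every other criterion. Then $P\mapsto P\mathbf I$ is an order isomorphism from $(\mathcal L_{\mathbf I},\le)$ onto the refutation types over $\mathbf I$, ordered by inclusion.*

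*Proof.* As in Theorem 4, Propositions 2 and 3 show that the range consists of exactly the refutation types. Lemma 2(a) shows that the map preserves order. If $P,Q\in\mathcal L_{\mathbf I}$ and $P\not\le Q$, Proposition 5 gives a class outside $Q\mathbf I$. For $\mathbf I=\mathbf{Ex}^a$ with finite $a$, this class lies in $P\mathbf{Ex}\subseteq P\mathbf I$. For the other criteria it lies in $P\mathbf{Ex}^*\subseteq P\mathbf I$. ∎

The order $\mathcal L$ has no greatest element. Hence, for $\mathbf{Ex}^*$ and $\mathbf{Bc}^a$, every finite-state obligation to report failure costs learning power. For $\mathbf{Ex}^a$ with finite $a$, the three-letter mode $F_2^-$ costs none.

The separations are again optimal with respect to oracles.

**Theorem 10.** *Let $P,Q$ be proper finite-state modes with $P\mathbf I\not\subseteq Q\mathbf I$. Then $P\mathbf I\subseteq Q\mathbf J[X]$ iff $\mathcal R\in\mathbf J[X]$.*

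*Proof.* Sufficiency is as in Theorem 5. For necessity, choose $P'\in\mathcal L_{\mathbf I}$ with $P'\mathbf I=P\mathbf I$, and choose $Q'\in\mathcal L$ by Proposition 2. Then $P'\not\le Q'$. The class from Proposition 5 lies in $P\mathbf I$, as in the preceding proof. It lies outside $Q\mathbf J[X]$ whenever $\mathcal R\notin\mathbf J[X]$. ∎

To compare different criteria, we use the following results from [13, Theorems 21 and 27, Corollary 24]. For all $a\in\mathbb N$,
$$\mathbf{RefEx}^{a+1}\not\subseteq\mathbf{Ex}^a,\qquad\mathbf{RefBc}^0\not\subseteq\mathbf{Ex}^*,\qquad\mathbf{RefBc}^{a+1}\not\subseteq\mathbf{Bc}^a.$$
Together they say that $\mathbf{RefI}\subseteq\mathbf J$ implies $\mathbf I\subseteq\mathbf J$.

**Corollary 11.** *For proper finite-state modes $P,Q$ and criteria $\mathbf I,\mathbf J$,*
$$P\mathbf I\subseteq Q\mathbf J\iff P\mathbf I=\{\emptyset\}\ \text{ or }\ \bigl(\mathbf I\subseteq\mathbf J\text{ and }P\mathbf I\subseteq Q\mathbf I\bigr).$$
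*This relation is decidable from the criteria and automata for the modes.*

*Proof.* Sufficiency follows from $\emptyset\in Q\mathbf J$ and monotonicity in the criterion. Conversely, suppose $\{\emptyset\}\ne P\mathbf I\subseteq Q\mathbf J$. By Theorem 9, $\mathbf{RefI}\subseteq P\mathbf I\subseteq\mathbf J$, so $\mathbf I\subseteq\mathbf J$. Theorem 10 with $X=\emptyset$ gives $P\mathbf I\subseteq Q\mathbf I$.

To decide the condition, compute the representatives of $P$ and $Q$ in $\mathcal L_{\mathbf I}$ by Propositions 2 and 3, and compare them using Theorem 9. The type $\{\emptyset\}$ has representative $\mathrm{Ref}_0$. ∎
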